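# Offline Bayesian Optimization of Sequential Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that can be reset lets an experimenter decide which states deserve evaluations. We give a posterior sampling algorithm for this decision and compare it with the best adaptive strategy for the prior at hand. The setting is a control problem of horizon $H$ with finitely many states and actions and Gaussian observation noise. The rewards, and parameters on which the transitions depend smoothly, have an arbitrary known Gaussian prior. The goal is a policy that is nearly optimal from every state. In each of logarithmically many batches, the algorithm samples a model and runs the cheapest experiment that would verify that model's optimal policy.

Its expected cost is within a logarithmic factor of the sum of two terms. The first is the cost of the optimal strategy, when that strategy is held to an accuracy $H^2$ times finer and a polynomially smaller failure probability. The second is a curvature term, which vanishes when the dynamics are known. At a fixed noise level, a polynomial-time version loses one more logarithmic factor. Under a standard complexity assumption, no polynomial-time algorithm obtains such a guarantee without an additive term, or for a fixed distribution of starting states, even when $H=2$.

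## 1 Introduction

In offline contextual Bayesian optimization [Char et al., 2019], one learns a good action for each of many tasks from an expensive simulator. The experimenter chooses the task for each evaluation, and the result is stored as a look-up table. Char et al. propose Multi-Task Thompson Sampling (MTS) for this problem. They close by observing that their application really calls for a sequence of actions, and they ask for sample efficient methods in that setting. Two examples show what changes.

- **Plasma Control.** A beam setting affects both present stability and the next plasma state. How precisely one state must be understood therefore depends on close decisions at the states that lead to it.

- **Inventory Planning.** A costly demand simulator can be started from any stock level. Two ordering rules may share most of their uncertain future, and the shared part need not be learned in order to choose between them.

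The available guarantees for general kernels are stated in terms of the maximum information gain [Char et al., 2019, Li et al., 2023]. This quantity measures the cost of learning the model everywhere. It gives no credit for neglecting easy states, although that is the purpose of choosing states. We ask instead how many evaluations the *best* strategy needs under a given prior, and whether a tractable algorithm can approach that number.

In this paper, we answer both questions through one object, which we call a certificate. A certificate for a model is a set of evaluations that resolves each one-step deviation from the model's optimal policy, to a precision proportional to the loss from that deviation. We prove three things.

1. Running certificates of posterior samples finds a nearly optimal policy in logarithmically many batches.
2. Every sufficiently reliable strategy pays for a certificate of the true model, apart from a curvature term caused by unknown dynamics. This term is at most the cost of learning the model to roughly the square root of the target accuracy.
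3. For polynomial-time algorithms, an additive term cannot be avoided. Nor can the guarantee be moved from the worst starting state to a weighted average of starting states. Both statements assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.

The first two results hold for every Gaussian prior on a finite problem with smooth transitions. The comparison between them loses a factor $H^2$ in accuracy and a fixed power in failure probability. The ratio of costs does not involve the information gain or the logarithm of the number of policies.

## 2 Related Work

The closest work is that of Li et al. [2023], who study the same goal of near-optimality from every state. Under a kernel assumption on the Bellman operator, they obtain a sample complexity of order $\gamma_T/\varepsilon^2$, times powers of $H$ and a confidence width. For $H=1$ this improves the bound of Char et al. [2019]. Flynn et al. [2026] bound the cumulative regret of posterior sampling with Gaussian process (GP) dynamics. Pearce and Branke [2018], Lindner et al. [2021] and Mehta et al. [2022] design acquisition functions aimed at the optimal policy, without a guarantee relative to the optimal strategy. Shahverdikondori et al. [2026] and Brunskill et al. [2026] quantify the benefit of choosing contexts in one-step tabular and linear problems.

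Guarantees relative to the optimal Bayesian strategy are known for finite hypothesis classes [Golovin et al., 2010, Chen et al., 2017]. Like us, Chen et al. hold the benchmark to a smaller error probability. These ratios grow with the logarithm of the number of hypotheses, which for a discretized Gaussian prior grows with its dimension.

Designing an experiment to confirm a current guess goes back to Chernoff [1959]. Our first certificate condition adapts the gap-normalized designs of Soare et al. [2014] and Fiez et al. [2019]. Extensions of those designs to contextual bandits and linear Markov decision processes [Li et al., 2022, Wagenmaker and Jamieson, 2022] carry the logarithm of the size of the policy class. For look-up tables, this is linear in the number of states. Narang et al. [2024] estimate differences from a reference policy in tabular problems. Zanette et al. [2019] and Al Marjani and Proutiere [2021] give gap-dependent bounds for tabular simulators. The comparison of query and certificate complexity appears in exact learning [Hegedüs, 1995].

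Our proofs use the performance difference identity [Kakade and Langford, 2002] and the fact that a posterior sample has the same conditional law as the truth [Russo and Van Roy, 2014]. To our knowledge, the contraction argument of Appendix A.2 and the resulting comparison with the optimal strategy are new.

## 3 Thompson Sampling for Sequential Controls

### 3.1 Preliminaries

Let $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_H$ be a finite set of states, divided into disjoint layers. Let $\mathcal A$ be a finite set of actions and $\mathcal Z=\mathcal X\times\mathcal A$. A *model* $g$ assigns to each $z\in\mathcal Z$ a vector $g(z)=(r_g(z),F_g(z))\in\mathbb R\times\mathbb R^q$. Thus $g\in\mathbb R^d$ with $d=(1+q)|\mathcal Z|$.

Playing $z$ earns reward $r_g(z)$ and leads to a state of the next layer drawn from $p_z(F_g(z))$. We abbreviate this distribution to $p_z(g)$ and set it to zero in the last layer. The maps $p_z$ are known and twice continuously differentiable, with

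$$\|Dp_z[v]\|_1\le \ell\|v\|_\infty,\qquad \|D^2p_z[v,w]\|_1\le \ell^2\|v\|_\infty\|w\|_\infty. \tag{1}$$

The true model $f$ has a known Gaussian prior, normalized so that $|\mathbb E\, r_f(z)|\le1$ and $\mathrm{Cov}f(z)\preceq I$. Correlations across states, actions and layers are arbitrary. An evaluation at $z$ returns $f(z)$ plus independent $N(0,\sigma^2I)$ noise, where $\sigma>0$.

Three cases are of particular interest.

- **Offline contextual optimization** is the case $H=1$, $\ell=0$.
- **Known dynamics** is the case $\ell=0$.
- **GP dynamics** arise when the next state is the cell of a partition of $\mathbb R^q$ that contains $F_f(z)+N(0,\sigma^2I)$. Differentiating the Gaussian density gives (1) with $\ell=\sqrt{2q}/\sigma$. An evaluation then reports a noisy reward and the next state before rounding.

For a policy $\pi:\mathcal X\to\mathcal A$, let $V^\pi_g$ and $Q^\pi_g$ be its value functions in model $g$. Its advantage is $A^\pi_g(x,a)=Q^\pi_g(x,a)-V^\pi_g(x)$. Let $\pi_g$ be optimal from every state, with ties broken by a fixed rule. Define the gap and the loss by

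$$\Delta_g(z)=-A^{\pi_g}_g(z)\ge0,\qquad \mathrm{Loss}(\pi,g)=\max_{x\in\mathcal X}\big(V^{\pi_g}_g(x)-V^\pi_g(x)\big).$$

A *strategy* chooses evaluations adaptively, decides when to stop, and outputs a policy $\hat\pi$. It may be randomized. It is *$(\varepsilon,\delta)$-correct* if $\mathbb P(\mathrm{Loss}(\hat\pi,f)>\varepsilon)\le\delta$, where the probability includes the draw of $f$. We write $N^*(\varepsilon,\delta)$ for the infimum of the expected number of evaluations over all such strategies, with no limit on computation.

A *design* is a vector $\lambda\in[0,\infty)^{\mathcal Z}$, and its size is $|\lambda|=\sum_z\lambda_z$. Write $f=\mathbb Ef+\Phi\theta$ with $\theta\sim N(0,I_d)$, and let $\Phi_z$ be the rows of $\Phi$ belonging to $z$. Set

$$J_\lambda=I+\sigma^{-2}\sum_z\lambda_z\Phi_z^\top\Phi_z,\qquad \Sigma_\lambda=\Phi J_\lambda^{-1}\Phi^\top .$$

For integer $\lambda$, the matrix $\Sigma_\lambda$ is the posterior covariance after $\lambda_z$ evaluations at each $z$. We write $\|u\|_\Sigma^2=u^\top\Sigma u$ and $\|u\|_\lambda=\|u\|_{\Sigma_\lambda}$. Finally, $s_\lambda(z)^2$ is the largest eigenvalue of $\Phi_zJ_\lambda^{-1}\Phi_z^\top$.

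### 3.2 Certificate Thompson Sampling

Fix $\varepsilon,\delta\in(0,1/2]$ and a sufficiently large absolute constant $c\ge1$. We use the parameters

$$L=\log\frac{d(2+\ell)(2+\sigma)}{\varepsilon\delta},\qquad \beta=c\sqrt L,\qquad \kappa=30\beta,\qquad \tau=100\kappa,\qquad B=1+2\beta+\tau,$$

$$M_0=\ell^2H^3B+2\ell H^2,\qquad M=2\tau^2HM_0,\qquad K=2\lceil\log_2(4B/\varepsilon)\rceil,\qquad \rho=\max\{1,4\beta^2/\sigma^2\}.$$

Let $u_g(z)\in\mathbb R^d$ be the gradient of $g'\mapsto A^{\pi_g}_{g'}(z)$ at $g'=g$. It can be computed by dynamic programming.

**Definition.** A design $\lambda$ is a *certificate* for $g$ if, for every $z\in\mathcal Z$,

$$\kappa\,\|u_g(z)\|_\lambda\le\Delta_g(z)+H\varepsilon, \tag{2}$$

$$M\,s_\lambda(z)^2\le e_g(z):=\min\{\Delta_g(z)+\varepsilon,\,1\}. \tag{3}$$

Let $C(g)$ be the least size of an integer certificate. Let $W(g)$, the *curvature term*, be the least size of an integer design satisfying (3) alone.

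Condition (2) resolves each one-step deviation to first order, and condition (3) controls the second-order error. With known dynamics, $M=0$ and so $W=0$. When $H=1$, a certificate just makes the posterior standard deviation of $r_f(x,a)-r_f(x,\pi_g(x))$ at most $(\Delta_g(x,a)+\varepsilon)/\kappa$ for all $x,a$.

---

**Algorithm 1** Certificate Thompson Sampling (CTS)

**for** $k=1$ **to** $K$ **do**

1. Draw $f_k$ from the current posterior.
2. Find a smallest integer certificate $\lambda_k$ for $f_k$.
3. Make $\lambda_{k,z}$ evaluations at each $z$, in one batch.

**Output:** $\pi_{f_{K+1}}$, where $f_{K+1}$ is drawn from the final posterior.

---

The *efficient version* changes steps 2 and 3. It finds a fractional certificate $\lambda_k$ whose size is within 1 of the minimum. It then rounds each $\rho\lambda_{k,z}$ to an adjacent integer, independently and without bias, and makes that many evaluations at $z$.

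By Schur complements, (2) and (3) are linear matrix inequalities in $\lambda$, so step 2 becomes a semidefinite program. The efficient version therefore runs in polynomial time, given routines for Gaussian sampling and for computing $p_z$ and $Dp_z$.

**Theorem 1.** *Consider any problem and Gaussian prior as in Section 3.1, and let $\delta_0=e^{-\tau^2}$.*

*(i) Both versions of CTS are $(H^2\varepsilon,\delta)$-correct and use $K=O(\log(L/\varepsilon))$ batches. CTS makes $K\,\mathbb E\,C(f)$ evaluations in expectation. The efficient version makes at most $\rho K(\mathbb E\,C(f)+1)$.*

*(ii) The expected size of a smallest certificate satisfies*

$$\mathbb E\,C(f)\le N^*(\varepsilon,\delta_0)+2\,\mathbb E\,W(f)+1 .$$

*In particular, when the dynamics are known,*

$$\frac{N^*(H^2\varepsilon,\delta)}{K}\;\le\;\mathbb E\,C(f)\;\le\;N^*(\varepsilon,\delta_0)+1. \tag{4}$$

The proof is in Appendix A. Display (4) brackets the value of a fully adaptive planning problem by the expected value of a static design problem. In offline contextual optimization the two accuracies coincide. The theorem applies to any kernel with known hyperparameters, including the task-dependent lengthscale kernel of Char et al. [2019].

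The mechanism is a contraction. Suppose that posterior samples regard each other's policies as $R$-optimal. A certificate for one sample measures every deviation to a small fraction of its gap. Along any competing policy, these gaps add up to at most $R$. After the batch, the disagreement is therefore a fraction of $R$. Only $|\mathcal Z|$ one-step deviations need to be controlled, although there are $|\mathcal A|^{|\mathcal X|}$ policies.

The benchmark's failure probability $\delta_0=e^{-O(L)}$ is a fixed power of $\varepsilon\delta/(d(2+\ell)(2+\sigma))$. The power is large, and we have not optimized it. This is a real restriction. If the prior rules out many actions with confidence $1-\delta$ but not $1-\delta_0$, then $N^*(\varepsilon,\delta_0)$ can be much larger than $N^*(\varepsilon,\delta)$.

### 3.3 Comparison with Existing Bounds

Let $\gamma_T$ be the largest mutual information between $f$ and a fixed design of $T$ evaluations. Let $T(\alpha)$ be the least $T\ge1$ with $2\gamma_T\le\alpha^2T\log(1+\sigma^{-2})$. This is the usual bound on the cost of learning $f$ everywhere to standard deviation $\alpha$.

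**Proposition 2.** *For any model $g$, let $G=H(1+\ell H\|r_g\|_\infty)$. Then*

$$C(g)\le T\Big(\frac{H\varepsilon}{2\kappa G}\Big)+W(g),\qquad\text{and}\qquad W(g)\le T\big(\sqrt{\varepsilon/M}\big)\ \text{ if }M>0. \tag{5}$$

*Moreover,*

$$C(g)\le|\mathcal Z|+\sum_{(x,a):\,a\ne\pi_g(x)}\frac{4\kappa^2\sigma^2G^2}{(\Delta_g(x,a)+H\varepsilon)^2}+\sum_z\frac{M\sigma^2}{e_g(z)}. \tag{6}$$

The proof is in Appendix B. Up to factors polynomial in $H$, $\ell$ and $L$, CTS thus has both an information gain bound and a gap-dependent bound. If $\gamma_T=O(T^b)$ with $b<1$, the information gain bound has order $\varepsilon^{-2/(1-b)}$. Up to the same factors, the curvature term is at most its square root, $\varepsilon^{-1/(1-b)}$.

**Synthetic Example.** Both familiar bounds can be far from the truth. Take $H=1$, $\sigma=1$, $m$ tasks and actions $a=\pm1$. Let $r_f(x,a)=(\xi_x+a\zeta)/\sqrt2$, where $\zeta$ and the $\xi_x$ are independent standard normals.

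Here $\gamma_T\ge\frac12\min\{T,m\}\log\frac32$, so $T(\varepsilon)=\Omega(m/\varepsilon^2)$. The right side of (6) has expectation $\Omega(m/\varepsilon)$. However, evaluating both actions of a single task $\lceil2\kappa^2/(\sqrt2|\zeta|+\varepsilon)^2\rceil$ times gives a certificate. Integrating over $\zeta$ shows that $\mathbb E\,C(f)=O(L/\varepsilon)$.

## 4 Limits of Efficient Allocation

Theorem 1 has two features that one might hope to remove. It has a curvature term, and it concerns the worst starting state. Char et al. [2019] instead weight tasks by importance. The sequential analogue of their objective is

$$\mathrm{Loss}_\omega(\pi,g)=\sum_{x\in\mathcal X_1}\omega(x)\big(V^{\pi_g}_g(x)-V^\pi_g(x)\big),$$

where $\omega$ is a known distribution of starting states.

Fix a loss and a class of problems, define correctness and $N^*$ with that loss, and take $\delta=1/4$. Call an algorithm *competitive* if, for some constant $b$, it has three properties on every problem in the class and for every $\varepsilon$:

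- it runs in time polynomial in the problem size and $1/\varepsilon$;
- it is $(L^b\varepsilon,1/4)$-correct;
- it makes at most $L^b\big(N^*(\varepsilon,e^{-L^b})+1\big)$ evaluations in expectation.

By Theorem 1, efficient CTS is competitive for the worst-state loss when the dynamics are known and $H$ and $\sigma$ are fixed.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, and let $H=2$ and $\sigma=1$. No competitive algorithm exists in either of the following cases:*

*(a) the weighted loss, with known dynamics and independent rewards;*

*(b) the worst-state loss, with known rewards, unknown dynamics, and $\ell$ an absolute constant.*

The proof is in Appendix C. Part (a) shows that the more demanding objective is the easier one to plan for. With a fixed starting distribution, the experimenter can save evaluations by choosing which later states to make relevant, and this choice encodes Label Cover. Requiring good behavior from every state removes the choice.

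## 5 Conclusion

We have shown that posterior sampling extends from tasks to sequential controls when each sample is used to choose a verifying experiment. For every Gaussian prior on a finite problem with smooth transitions, the resulting algorithm competes with the optimal adaptive strategy in the sense of Theorem 1. It remains open whether the factor $H^2$ and the gap between $\delta$ and $\delta_0$ can be removed. Our results do not cover unknown kernel hyperparameters, and we have not tested the method empirically.

# Appendix

## A Proof of Theorem 1

### A.1 Notation and Two Lemmas

Call a number *moderate* if it is at most $(\beta e^L)^{c'}$ for an absolute constant $c'$ that does not depend on $c$. The numbers $d,H,\ell,\sigma,1/\varepsilon,1/\delta,K,B,M$ are all moderate. Call an event *negligible* if its probability is at most a moderate number times $e^{-\beta^2/2}$.

We use finitely many such bounds. We can therefore fix $c$ so that every moderate number that occurs is less than $e^{\beta^2/4}$. Since $1/\delta$ is moderate, the negligible events below have probability at most $\delta$.

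A strategy's choices depend only on its observations and independent randomness. Given its transcript, $f$ is therefore Gaussian with covariance $\Sigma_n$, where $n$ is the vector of evaluation counts. This also holds at a finite stopping time.

For policies $\pi,\pi'$, put $D_g=V^\pi_g-V^{\pi'}_g$. The Bellman equations give, for every $z=(x,a)$,

$$A^\pi_g(z)=A^{\pi'}_g(z)+p_z(g)\cdot D_g-D_g(x). \tag{7}$$

The left side is zero when $a=\pi(x)$. We say that $\pi$ *uses* the pairs $(x,\pi(x))$.

**Lemma 4.** *The function $g\mapsto A^\pi_g(z)$ depends only on the coordinates of $z$ and of the pairs used by $\pi$. Let $\|\cdot\|$ be the maximum norm over these coordinates. At any $g$ with $\|r_g\|_\infty\le b$,*

$$|DA[v]|\le2H(1+\ell Hb)\|v\|,\qquad |D^2A[v,w]|\le2(\ell^2H^3b+2\ell H^2)\|v\|\|w\|.$$

*For $b=B$, the second constant is $2M_0$.*

*Proof.* The advantage is the difference between the values at $x$ of two policies, namely $\pi$ modified at $x$ and $\pi$ itself. A value is a sum of at most $H$ terms $P_1\cdots P_jr$ with $j<H$. Each transition matrix has $\infty\to\infty$ norm 1. By (1), its first two derivatives have norms at most $\ell\|v\|$ and $\ell^2\|v\|\|w\|$.

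The product rule bounds the first derivative of a term by $(1+\ell Hb)\|v\|$. In the second derivative, at most $H^2$ summands differentiate only transition matrices, and each is at most $\ell^2b\|v\|\|w\|$. At most $2H$ summands differentiate one matrix and $r$, and each is at most $\ell\|v\|\|w\|$. Summing over the terms and the two policies proves the claim. ∎

**Lemma 5.** *Let $n$ be obtained by independent unbiased rounding of $\rho\lambda$. Then $\Sigma_n\preceq2\Sigma_\lambda$, except with probability at most $de^{-\beta^2/2}$.*

*Proof.* We use the matrix Chernoff bound [Tropp, 2012] in the following form. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $R$ and their sum has mean $I$. Then the sum has an eigenvalue below $1/2$ with probability at most $de^{-1/(8R)}$.

Apply this to $J_\lambda^{-1/2}J_{n/\rho}J_\lambda^{-1/2}$, which has mean $I$. Since $\|\Phi_z\|\le1$ and $J_\lambda\succeq I$, each Bernoulli summand has norm at most $R=1/(\rho\sigma^2)$. The deterministic part can be split into pieces of at most this norm. Outside an event of the stated probability, we obtain $J_n\succeq J_{n/\rho}\succeq J_\lambda/2$. ∎

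### A.2 Proof of Part (i)

Let $N(\mu_k,\Sigma_k)$ be the posterior after round $k$, and let

$$\mathcal G_k=\{f,f_{k+1},\dots,f_{K+1}\},\qquad 0\le k\le K .$$

By the tower property, each member of $\mathcal G_k$ has law $N(\mu_k,\Sigma_k)$ given the history through round $k$. Taking $k=0$ shows that each $f_k$ has the prior law. This proves both statements about the number of evaluations. It remains to prove correctness.

**Step 1: a good event.** Abbreviate $u_k=u_{f_k}$, $\Delta_k=\Delta_{f_k}$ and $e_k=e_{f_k}$. By Gaussian tail bounds and Lemma 5, the following hold outside a negligible event.

- Every $g\in\mathcal G_0$ has $\|r_g\|_\infty\le B$.
- For every $k\ge1$, we have $\Sigma_k\preceq2\Sigma_{\lambda_k}$.
- For every $k\ge1$ and $g\in\mathcal G_k$, we have $|\langle u,g-\mu_k\rangle|\le\beta\|u\|_{\Sigma_k}$ whenever $u$ is a coordinate vector or one of the $u_k(z)$.

Assume these statements from now on, and set $\eta=1/10$. Note that $2\sqrt2\beta/\kappa\le\eta$ and $\ell^2H^2\le HM_0$. For $k\ge1$, $g,g'\in\mathcal G_k$ and $z\in\mathcal Z$, conditions (1), (2) and (3) give

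$$|\langle u_k(z),g-g'\rangle|\le\eta(\Delta_k(z)+H\varepsilon), \tag{8}$$

$$HM_0\|g(z)-g'(z)\|_\infty^2\le\eta^2e_k(z), \tag{9}$$

$$\|p_z(g)-p_z(g')\|_1\le\eta/H. \tag{10}$$

Define $R_k=\max\{\mathrm{Loss}(\pi_{g'},g):g,g'\in\mathcal G_k\}$. We will show that

$$R_k\le\tfrac12R_{k-2}+\tfrac14H^2\varepsilon\qquad(2\le k\le K). \tag{11}$$

Fix such a $k$ and write $R=R_{k-2}$ and $\bar\pi=\pi_{f_k}$. Fix $g,g'\in\mathcal G_k$ and $\pi\in\{\pi_g,\pi_{g'}\}$. In Steps 2 to 4, $z$ denotes $(x,\pi(x))$.

**Step 2: one deviation.** The models $f_{k-1},f_k,g,g'$ all lie in $\mathcal G_{k-2}$. Hence $\pi$ and $\bar\pi$ have loss at most $R$ in each of them. In particular, every pair used by $\pi$ or $\bar\pi$ has $\Delta_{k-1}\le R$.

The models $f_k,g,g'$ lie in $\mathcal G_{k-1}$. Let $\xi$ be the largest coordinate difference between two of them on those pairs. By (9) for round $k-1$, we have $HM_0\xi^2\le\eta^2(R+\varepsilon)$.

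Integrate the gradient of $A^{\bar\pi}(z)$ along the segment from $g'$ to $g$. By Lemma 4, replacing this gradient with its value $u_k(z)$ at $f_k$ changes the integral by at most $2M_0\xi^2$. Together with (8), this gives

$$|A^{\bar\pi}_g(z)-A^{\bar\pi}_{g'}(z)|\le\eta(\Delta_k(z)+H\varepsilon)+2\eta^2(R+\varepsilon)/H. \tag{12}$$

**Step 3: summing the gaps.** Define $S$ by $S(x)=\Delta_k(z)+p_z(g)\cdot S$. This is the expected total of $\Delta_k$ along $\pi$ under the dynamics of $g$.

By (7), the function $S_0=V^{\bar\pi}_{f_k}-V^\pi_{f_k}$ satisfies the same recursion with $p_z(f_k)$ in place of $p_z(g)$. Also $0\le S_0\le R$. Subtracting the two recursions gives

$$(S-S_0)(x)=(p_z(g)-p_z(f_k))\cdot S_0+p_z(g)\cdot(S-S_0).$$

By (10) for round $k-1$, each layer contributes at most $\eta R/H$. Thus $S\le(1+\eta)R$.

**Step 4: contraction.** Let $D_g=V^\pi_g-V^{\bar\pi}_g$, define $D_{g'}$ likewise, and put $E_\pi=D_g-D_{g'}$. By (7),

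$$E_\pi(x)=A^{\bar\pi}_g(z)-A^{\bar\pi}_{g'}(z)+(p_z(g)-p_z(g'))\cdot D_{g'}+p_z(g)\cdot E_\pi .$$

Both policies have loss at most $R$ in $g'$, so $|D_{g'}|\le R$. Unrolling the recursion and using (10), (12) and Step 3, we obtain

$$|E_\pi|\le\eta(1+\eta)R+\eta H^2\varepsilon+2\eta^2(R+\varepsilon)+\eta R\le0.23R+0.12H^2\varepsilon .$$

Since $\pi_{g'}$ is optimal in $g'$,

$$V^{\pi_g}_g-V^{\pi_{g'}}_g\le\big(V^{\pi_g}_g-V^{\pi_{g'}}_g\big)-\big(V^{\pi_g}_{g'}-V^{\pi_{g'}}_{g'}\big)=E_{\pi_g}-E_{\pi_{g'}}\le0.46R+0.24H^2\varepsilon .$$

This proves (11). Since $R_0\le2HB$, we conclude that

$$\mathrm{Loss}(\pi_{f_{K+1}},f)\le R_K\le2HB\,2^{-K/2}+\tfrac12H^2\varepsilon\le H^2\varepsilon. \qquad ∎$$

### A.3 Proof of Part (ii)

Run any $(\varepsilon,\delta_0)$-correct strategy with finite expected cost. Let $n$ be its vector of counts and $\hat\pi$ its output. For a model $g$, let $w(g)$ be a smallest integer design satisfying (3).

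After the strategy stops, draw $f^\circ$ from the posterior and make the evaluations $w(f^\circ)$. Call the whole transcript $\mathcal D$. The pairs $(\hat\pi,f^\circ)$ and $(\hat\pi,f)$ have the same law. We will show that, outside a negligible event,

$$\lambda=n+w(f^\circ)+w(f)$$

is a certificate for $f$. Condition (3) holds because $\lambda\ge w(f)$, so only (2) needs proof.

**Step 1: auxiliary posteriors.** The design $w(f)$ depends on $f$, so conditioning on it would destroy the Gaussian posterior. We use a fixed family of imaginary observations in its place.

For each $z\in\mathcal Z$ and each level $\alpha=2^j\varepsilon$ with $0\le j\le\lceil\log_2(1/\varepsilon)\rceil$, add to $\mathcal D$ one observation of $f(z)$ with noise $N(0,(\alpha/M)I)$. If $M=0$, add nothing. Let $N(m,\Sigma)$ be the resulting posterior. Write $A(g)=A^{\hat\pi}_g(z)$ and $v=\nabla A(m)$. These objects depend on $(z,\alpha)$.

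Outside a negligible event, the following hold for every $(z,\alpha)$.

- (a) $\hat\pi$ has loss at most $\varepsilon$ in both $f$ and $f^\circ$, and $\|r_f\|_\infty\le1+\beta$.
- (b) For $g\sim N(m,\Sigma)$, the probability that $\mathrm{Loss}(\hat\pi,g)>\varepsilon$ is at most $\sqrt{\delta_0}=e^{-\tau^2/2}$.
- (c) $|\langle u,f-m\rangle|\le\beta\|u\|_\Sigma$ whenever $u$ is $v$ or a coordinate vector.

Statement (b) follows from Markov's inequality, because the posterior failure probability has mean at most $\delta_0$. The others follow from correctness and Gaussian tail bounds. Assume all three from now on.

**Step 2: linearization.** Fix $z$ and write $\Delta=\Delta_f(z)$. Take the smallest level $\alpha\ge e_f(z)$, so that $\varepsilon\le\alpha\le2(\Delta+\varepsilon)$. Let $s^2$ be the largest variance under $\Sigma$ of a coordinate of $z$ or of a pair used by $\hat\pi$.

By (a), the pairs used by $\hat\pi$ have $e_{f^\circ}\le2\varepsilon$. The evaluations $w(f^\circ)$ and the imaginary observation therefore give $Ms^2\le2\alpha$.

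Consider the box $\mathcal B=\{g:|g_i-m_i|\le\tau\sqrt{\Sigma_{ii}}\text{ for all }i\}$. By (a) and (c), it contains $f$, and all its rewards are bounded by $1+2\beta+\tau=B$. For $g\in\mathcal B$, Lemma 4 gives

$$|A(g)-A(m)-\langle v,g-m\rangle|\le M_0\tau^2s^2\le\alpha,\qquad \|\nabla A(g)-v\|_\Sigma\le2M_0\tau s^2\le2\alpha/\tau. \tag{13}$$

The second bound uses $\|u\|_\Sigma=\sup_{\|y\|_2\le1}\langle u,\Sigma^{1/2}y\rangle$, together with $|(\Sigma^{1/2}y)_i|\le\sqrt{\Sigma_{ii}}$.

**Step 3: reliability forces small variance.** Under $N(m,\Sigma)$, the event $\langle v,g-m\rangle\ge\frac\tau2\|v\|_\Sigma$ has probability at least $e^{-\tau^2/4}$, since $\tau\ge8$. By (b), the event that $g\notin\mathcal B$ or $\mathrm{Loss}(\hat\pi,g)>\varepsilon$ has probability at most $(2d+1)e^{-\tau^2/2}$, which is smaller.

Hence some $g\in\mathcal B$ satisfies both $\langle v,g-m\rangle\ge\frac\tau2\|v\|_\Sigma$ and $\mathrm{Loss}(\hat\pi,g)\le\varepsilon$. The latter implies $A(g)\le\varepsilon$. By (a), we also have $A(f)\ge-\Delta-\varepsilon$. Applying (13) at $g$ and at $f$, and using (c), gives

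$$(\tau/2-\beta)\|v\|_\Sigma\le\langle v,g-f\rangle\le\Delta+2\varepsilon+2\alpha\le6(\Delta+\varepsilon).$$

Since $\tau/2-\beta\ge\tau/3$, the second bound in (13) yields $\|\nabla A(f)\|_\Sigma\le22(\Delta+\varepsilon)/\tau$.

**Step 4: removing the imaginary observation.** We have $\Sigma=\Phi J^{-1}\Phi^\top$, where

$$J=J_{n+w(f^\circ)}+(M/\alpha)\Phi_z^\top\Phi_z .$$

The inequality $Ms_\lambda(z)^2\le e_f(z)\le\alpha$ implies $(M/\alpha)\Phi_z^\top\Phi_z\preceq J_\lambda$. Thus $J\preceq2J_\lambda$ and $\Sigma_\lambda\preceq2\Sigma$. For every $z$, it follows that

$$\|\nabla A^{\hat\pi}_f(z)\|_\lambda\le32(\Delta_f(z)+\varepsilon)/\tau. \tag{14}$$

**Step 5: changing the reference policy.** Hold $\pi=\pi_f$ fixed and put $D_g=V^\pi_g-V^{\hat\pi}_g$. By (a), $0\le D_f\le\varepsilon$. Since $M\ge\tau^2\ell^2$, condition (3) gives $\ell s_\lambda(z)\le1/\tau$. The gradient of $g\mapsto p_z(g)\cdot D_f$ therefore has $\|\cdot\|_\lambda$-norm at most $\varepsilon/\tau$.

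Differentiate (7) at $g=f$, with $\pi'=\hat\pi$ and $z=(x,\pi(x))$. This pair has gap zero, so (14) gives

$$\|\nabla D_f(x)\|_\lambda\le33\varepsilon/\tau+\max_{x'}\|\nabla D_f(x')\|_\lambda ,$$

where $x'$ ranges over the next layer and the maximum is absent in the last layer. Hence $\|\nabla D_f(x)\|_\lambda\le33H\varepsilon/\tau$ for all $x$. Differentiating (7) for a general $z$ now gives

$$\|u_f(z)\|_\lambda\le\frac{32(\Delta_f(z)+\varepsilon)+\varepsilon+66H\varepsilon}{\tau}\le\frac{\Delta_f(z)+H\varepsilon}{\kappa}.$$

This is (2).

**Step 6: expectations.** Outside a negligible event, $C(f)\le|n|+W(f^\circ)+W(f)$. By (6), whose proof does not use Theorem 1, $\mathbb E\,C(f)^2$ is moderate. By Cauchy–Schwarz, the negligible event contributes at most a moderate number times $e^{-\beta^2/4}$ to $\mathbb E\,C(f)$. This is at most 1.

Thus $\mathbb E\,C(f)\le\mathbb E|n|+2\,\mathbb E\,W(f)+1$. Taking the infimum over strategies proves (ii). Display (4) follows from (i) and (ii) with $W=0$. ∎

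## B Proof of Proposition 2

By Lemma 4, $\|u_g(z)\|_1\le2G$.

For (5), repeatedly evaluate a pair with the largest current value of $s_\lambda(z)$. Let $s\le1$ be the largest value that remains after $T$ steps. Each step gained information at least $\frac12\log(1+s^2/\sigma^2)\ge\frac12s^2\log(1+\sigma^{-2})$. The total gain is at most $\gamma_T$, so $s\le\alpha$ after $T(\alpha)$ steps.

The choice $\alpha=\sqrt{\varepsilon/M}$ gives (3). Since $\|u\|_\lambda\le s\|u\|_1$, the choice $\alpha=H\varepsilon/(2\kappa G)$ gives (2). Both conditions persist when evaluations are added, which proves (5).

For (6), write $u_{z'}$ for the block of a vector $u$ at the pair $z'$. A posterior variance is at most the variance of the plug-in estimator, so

$$\|u\|_\lambda^2\le\sigma^2\sum_{z'}\|u_{z'}\|_2^2/\lambda_{z'},$$

with the convention $0/0=0$. For $u=u_g(z)$, spread mass $t$ in proportion to $\|u_{z'}\|_2$. This makes the right side at most $4\sigma^2G^2/t$. Hence mass $4\kappa^2\sigma^2G^2/(\Delta_g(z)+H\varepsilon)^2$ secures (2) at $z$. No mass is needed if $\pi_g$ uses $z$, because then $u_g(z)=0$.

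Mass $M\sigma^2/e_g(z)$ at $z$ secures (3). Adding all these designs and rounding up proves (6). ∎

## C Proof of Theorem 3

A Label Cover instance of size $n$ consists of a regular bipartite graph $(V,E)$, a label set $\Lambda$, and a nonempty set of allowed label pairs for each edge. Here $|V|,|E|,|\Lambda|\le n$. We use the following consequence of the PCP and parallel repetition theorems [Arora et al., 1998, Raz, 1998]. See Foster et al. [2015, Section 2.2] for the regular form.

**Fact.** *SAT reduces in quasi-polynomial time to distinguishing instances in which some labeling satisfies every edge from instances in which no labeling satisfies more than a $2^{-\sqrt{\log n}}$ fraction of the edges.*

Say that $S\subseteq V\times\Lambda$ *covers* an edge if it contains an allowed pair of labels for its endpoints. We need a standard decoding argument. Suppose $|S|\le Q|V|$ and $S$ covers at least half of the edges. By regularity, the two endpoints of an average edge have at most $2Q$ labels in $S$ between them. So at least a quarter of the edges are covered and have at most $8Q$ such labels. Choosing a random label from $S$ at each vertex then satisfies at least a $1/(64Q^2)$ fraction of the edges in expectation.

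Suppose that a competitive algorithm with constant $b$ exists. Take $n$ large and set $\varepsilon=(\log n)^{-b-1}$. In each case we build a control problem of size polynomial in $n$. Then $L=O(\log n)$ and $L^b\varepsilon\le1/32$. The construction specifies a number $R\ge1$ and assigns to each run a set $S$ of size at most $2/R$ times the number of evaluations. It has two properties.

- **(P1)** If the instance is satisfiable, then $N^*(\varepsilon,e^{-L^b})\le kR|V|$ for an explicit $k=\mathrm{polylog}\,n$.
- **(P2)** The probability that the loss is at most $1/32$ while $S$ covers fewer than half of the edges is at most $1/4$.

These properties suffice. Draw $f$ from the prior and simulate the algorithm, which can be done to exponentially small error with polynomially many bits. Accept if $S$ covers at least half of the edges and $|S|\le Q|V|$, where $Q=16kL^b$.

On a satisfiable instance, (P1) gives $\mathbb E|S|\le4kL^b|V|$. By correctness, (P2) and Markov's inequality, we accept with probability at least $1/4-o(1)$. On the other instances we never accept, because $1/(64Q^2)>2^{-\sqrt{\log n}}$. Repetition then decides SAT in randomized quasi-polynomial time, contrary to the assumption.

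**Construction for (a).** Let $R=n$, $\mathcal X_1=E$ and $\mathcal A=\Lambda^2$, and let $\omega$ be uniform. The second layer has a block of $R$ states for each $(v,i)\in V\times\Lambda$. At each such state, one fixed action has an independent reward $\zeta\sim N(0,1)$ and the others have reward 0.

At an edge $(u,v)$, the action $(i,j)$ has reward 0 if it is allowed and $-1$ otherwise. It leads to a uniform state in the union of the blocks $(u,i)$ and $(v,j)$. Let $S$ consist of the blocks in which at least half of the unknown rewards were evaluated.

Every block average below is an $R^{-1/2}$-Lipschitz function of independent standard normals. By Gaussian concentration, all of them are within $\varepsilon/4$ of their means, except with probability $O(n^2e^{-n\varepsilon^2/32})\le e^{-L^b}$. In particular, the average optimal value in every block is within $\varepsilon/4$ of $m_0=\mathbb E\max\{\zeta,0\}=1/\sqrt{2\pi}$.

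For (P1), follow a satisfying labeling in the first layer. Evaluate each unknown reward in its blocks $k=\lceil16/\varepsilon^2\rceil$ times, and take that reward exactly when its sample mean is positive. The loss at such a state is at most the absolute error of the sample mean. The block average of this error is at most $k^{-1/2}+\varepsilon/4\le\varepsilon/2$. The loss from every edge is therefore at most $\varepsilon$.

For (P2), condition on the transcript. The unevaluated rewards are still independent standard normals, and each causes expected loss $m_0$ whichever action was chosen. So every block outside $S$ has average loss at least $m_0/2-\varepsilon/4\ge1/8$, except with probability $o(1)$.

At an uncovered edge, the chosen action either is not allowed or leads to such a block with probability at least $1/2$. In both cases the loss is at least $1/16$. If more than half of the edges are uncovered, the weighted loss exceeds $1/32$.

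**Construction for (b).** Let $R=1$ and $\mathcal X_1=E$. The second layer has a winning state, where every action has reward 1, and a losing state. All other rewards are 0, and $F=0$ in the second layer. Let $\zeta_{v,i}$, for $(v,i)\in V\times\Lambda$, be independent standard normals.

An action is a tuple $(i,j,y,y')$, where $i,j\in\Lambda$ and $y,y'$ are multiples of $0.1$ in $[-n,n]$. At the edge $(u,v)$, this action has $F=(\zeta_{u,i},\zeta_{v,j})$ and wins with probability

$$\mathbf 1\{(i,j)\text{ is allowed}\}\;\psi(F_1-y)\,\psi(F_2-y').$$

Here $\psi:\mathbb R\to[0,1]$ is a fixed smooth function that equals 1 on $[-0.1,0.1]$ and vanishes outside $[-0.2,0.2]$. Thus (1) holds with an absolute constant $\ell$.

Except with probability $2n^2e^{-(n-1)^2/2}$, every $|\zeta_{v,i}|$ is at most $n-1$, and then every edge has optimal value 1. Let $S$ consist of the pairs $(v,i)$ whose variable appeared in some evaluation.

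For (P1), take a satisfying labeling and observe each of its $|V|$ variables $k=\lceil800(L^b+\log4n)\rceil$ times. All sample means are within $0.05$ of the truth, except with probability $2ne^{-k/800}\le\frac12e^{-L^b}$. Rounding them to the grid gives a policy that wins surely from every edge. The total failure probability is at most $e^{-L^b}$.

For (P2), condition on the transcript and suppose that some edge is uncovered. The action chosen at the first such edge either is not allowed or involves a variable that is still standard normal. Its winning probability is therefore zero, except with probability at most $0.4/\sqrt{2\pi}<0.16$. The worst-state loss is then 1, except with probability $0.16+o(1)\le1/4$. ∎
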